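# Matching Lower Bounds for Cost-Smoothed Burer–Monteiro Guarantees and Inexact Rank Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the Burer–Monteiro factorization of semidefinite programs (SDPs) with randomly perturbed costs. Write $\tau(k)=k(k+1)/2$. For $m$ constraints, width $k$, and surplus $\Delta=\tau(k)-m\geq1$, the guarantee of Cifuentes and Moitra and its product-cone extension by Li, Liu, Ge, and Ye require gradient accuracy $m^{-O(m/\Delta)}$ when all other parameters are polynomially bounded. We show that this exponent is optimal up to a constant factor for $1\leq\Delta\leq m/40$. The example is an SDP over a product of unit spheres, with a perturbation radius polynomially smaller than the curvature tolerance. With high probability it has an exactly feasible, approximately second-order stationary factor whose gradient is at most $m^{-m/(20\Delta)}$ and whose objective gap is comparable to the operator norm of the cost.

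For product cones, we consider rank staircases whose stages are exactly feasible and have positive semidefinite augmented Hessians, and whose auxiliary blocks start at width one. Suppose a block sees $r$ constraints and the gradient tolerance is $r^{-\beta}$, with $\beta$ between a large constant and $\sqrt r/400$. In the worst case over admissible stages, that block grows until $\tau(k)=(1+\Theta(1/\beta))r$. Both results concern what the stationarity tests permit, rather than the running time of a particular solver.

## 1 Introduction

Low-rank solvers for large SDPs must decide how many columns to store. We study this decision for the problem

$$
\min_{X_c\succeq0}\ \sum_{c=1}^q\langle C_c,X_c\rangle
\quad\text{s.t.}\quad
\sum_{c=1}^q\mathcal A_c(X_c)=b\in\mathbb R^m,
\tag{1}
$$

under the Burer–Monteiro (BM) substitution $X_c=F_cF_c^\top$, $F_c\in\mathbb R^{n_c\times k_c}$ [4]. For one cone, the Barvinok–Pataki bound [1, 10] suggests about $\sqrt{2m}$ columns.

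At exact stationarity this scale is well understood. Boumal, Voroninski, and Bandeira [3] show, under a smoothness assumption, that second-order critical points are optimal for almost every cost once $\tau(k)>m$. Waldspurger and Waters [12] weaken the condition to $\tau(k)+k>m$ and construct open sets of bad costs below that threshold.

At finite accuracy, genericity is replaced by a random perturbation of the cost [2, 11]. Cifuentes and Moitra [5] obtain a guarantee for every $\tau(k)>m$. Their gradient tolerance is inverse polynomial when $\tau(k)\geq(1+\chi)m$ for a fixed $\chi>0$, but becomes exponentially small near the threshold.

Li, Liu, Ge, and Ye [8] carry both theories to product cones in their analysis of the solver CARDAL. Let $r_c=\operatorname{rank}\mathcal A_c$. For generic costs, their exact staircase stops enlarging block $c$ as soon as $\tau(k_c)>r_c$, whatever the widths of the other blocks [8, Corollary 1]. Their finite-accuracy result inherits the factor $1+\chi$ [8, Theorem 2].

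Existing counterexamples do not explain this factor. Those of [12] lie below the threshold. Those of Bhojanapalli et al. [2] and O'Carroll, Srinivas, and Vijayaraghavan [9] lie above it, but use costs from a null set, which a perturbation avoids. We know of no published lower bound on how the required accuracy depends on $\tau(k)-m$. We therefore ask:

> *How many extra columns does a finite gradient tolerance cost?*

**Contributions.** We give two lower bounds that match the known guarantee up to constant factors.

- *The smoothed accuracy exponent is optimal.* Theorem 1 treats one cone, a product of unit spheres, and every surplus $1\leq\Delta\leq m/40$. If the perturbation radius is polynomially smaller than the curvature tolerance, the gradient test needs $\Omega((m/\Delta)\log m)$ bits. The factor $1+\chi$ therefore cannot be replaced by $1+o(1)$ in the polynomial-accuracy statements of [5, Corollary 3.6] and [8].

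- *The exact blockwise stopping rank is not stable.* In Theorem 2, the only inexactness is in the gradient. In the presence of auxiliary blocks of width one, an admissible staircase with tolerance $r^{-\beta}$, $4\leq\beta\leq\sqrt r/400$, passes the exact stopping rank by $\Omega(\sqrt r/\beta)$ columns.

Both proofs use a nominal cost with exponentially many flat stationary faces. A perturbation gives each face a small slope. The faces point in nearly orthogonal directions, so at least one slope is exponentially small. This step adapts the second-moment method for random number partitioning and vector balancing [6, 7]. To hide a negative slack eigenvalue from the Hessian, we use a tilted form of the construction of [9] in Theorem 1, and orthogonality constraints in the spirit of [2] in Theorem 2.

**Organization.** Section 2 fixes notation and recalls the upper bound. Section 3 states the lower bounds. Section 4 gives the two lemmas and the instances, and Section 5 concludes. Appendix A contains the remaining proofs.

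## 2 Stationarity and Cost Smoothing

### 2.1 Approximate stationary pairs

Let $c(F):=\sum_c\mathcal A_c(F_cF_c^\top)-b$ and $S_c(y):=C_c-\mathcal A_c^*y$. The factored augmented Lagrangian is

$$
\Phi_{\rho,y}(F):=\sum_c\langle C_c,F_cF_c^\top\rangle-\langle y,c(F)\rangle+\frac\rho2\|c(F)\|^2 .
$$

Unmarked norms are Euclidean for vectors, Frobenius for matrices, and the induced norms for linear maps between these spaces. At a feasible factor,

$$
\nabla\Phi_{\rho,y}(F)=\bigl(2S_c(y)F_c\bigr)_c,\qquad
\langle U,\nabla^2\Phi_{\rho,y}(F)[U]\rangle
=2\sum_c\langle U_c,S_c(y)U_c\rangle+\rho\|Dc(F)[U]\|^2 .
\tag{2}
$$

**Definition 1 (Stationary pair).** We call $(F,y)$ an *$(\eta,\nu)$-pair* at penalty $\rho$ if
$$c(F)=0,\qquad \|\nabla\Phi_{\rho,y}(F)\|\leq\eta,\qquad \nabla^2\Phi_{\rho,y}(F)\succeq-\nu I.$$

Throughout, $C_c=\bar C_c+E_c$, where the $E_c$ are independent and uniform in the Frobenius balls of radius $\sigma$. We drop the block index when $q=1$. Every $o(1)$ term tends to zero as $k\to\infty$, uniformly over the remaining parameters in their stated ranges.

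### 2.2 The known upper bound

We use the following form of [5, Theorem 3.5] and [8, Theorem 2]. Consider one block with $r=\operatorname{rank}\mathcal A<\tau(k)$. Fix $\epsilon_1,\epsilon_2,\gamma,R_y>0$, and set $\delta=\epsilon_1\|\mathcal A\|/\gamma$ and $\kappa=R_y\|\mathcal A\|$. Suppose $\delta\leq\kappa$ and $\delta<\sigma/(4n^3)$. Outside an event of probability at most

$$
4\mathrm e\,\delta^{\tau(k)-r}(3\kappa)^r(4n^3/\sigma)^{\tau(k)},
\tag{3}
$$

we have $S(y)\succeq-\epsilon_2I$ for every $(F,y)$ such that $\|y\|\leq R_y$, $\|S(y)F\|\leq\epsilon_1$, and $\langle U,S(y)U\rangle\geq-\epsilon_2$ for all unit $U$ with $\|\mathcal A(UF^\top)\|\leq\gamma$. The cited statements also bound $\|F\|$ and the primal residual. Those bounds do not enter (3) and may be taken arbitrarily large.

**Proposition 1 (Sufficient accuracy, after [5, 8]).** *Fix a block $c$ with $r_c=r$ and a width $k$ with $1\leq\Delta:=\tau(k)-r\leq r$. Suppose $n_c$, $\|\mathcal A_c\|$, $R_y\geq1$, $\rho$, $1/\sigma$, and $1/\nu$ are bounded by a fixed polynomial in $r$. There is a constant $\alpha_1$, depending only on that polynomial, with the following property. With probability $1-o(1)$, every $(r^{-\alpha_1r/\Delta},\nu)$-pair with $k_c=k$ and $\|y\|\leq R_y$ satisfies $S_c(y)\succeq-\nu I$, whatever the other widths.*

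*Proof.* Apply (2) to directions supported on block $c$. The conditions above hold with $\epsilon_1=\eta/2$, $\epsilon_2=\nu$, and $\gamma^2=\nu/(4\rho)$. The bound (3) is at most $\eta^\Delta r^{O(r)}$. For $\eta=r^{-\alpha_1r/\Delta}$ with $\alpha_1$ large, it tends to zero and both conditions on $\delta$ hold. ∎

## 3 Lower Bounds on Accuracy and Rank Growth

Below, $\alpha_0$ denotes a sufficiently large absolute constant.

### 3.1 A single cone

An SDP *over a product of $m$ unit spheres* has $m$ constraints, each fixing to one the trace of a diagonal block, where the blocks partition the coordinates. Its feasible set is compact. At every feasible factor, the constraint gradients are orthogonal and have norm two.

**Theorem 1 (Necessary accuracy).** *Let $m$ be sufficiently large, let $1\leq\Delta:=\tau(k)-m\leq m/40$, and let $0<\nu\leq1$. There is an SDP over a product of $m$ unit spheres, with $n\leq k^6$ and $\|\bar C\|_{\mathrm{op}}\leq5k$, such that the following holds for every $0<\sigma\leq(\nu/m)^{\alpha_0}$.*

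*With probability $1-o(1)$, there are $F\in\mathbb R^{n\times k}$ and $y$, with $\|y\|\leq k$, that form an $(\eta,\nu)$-pair at every penalty $\rho\geq4k$, where*

$$
\eta=\sigma\,m^{-m/(20\Delta)},
$$

*and that satisfy*

$$
\lambda_{\min}(S(y))\leq-1,\qquad \langle C,FF^\top\rangle\geq p_\star+3k .
$$

*Here $p_\star$ is the optimal value for the sampled cost.*

By [3], every exact second-order critical point of the sampled problem is almost surely optimal. For inverse-polynomial $\nu$ and $\sigma$ in the range of Theorem 1, Proposition 1 applies as well. The number of bits that the gradient test needs in the worst case is thus

$$
\Theta\!\left(\frac{m\log m}{\tau(k)-m}\right),
$$

which is $\Theta(m\log m)$ at $\tau(k)=m+1$. Equivalently, for $\beta\geq2$, a tolerance $m^{-\beta}$ is insufficient whenever $m<\tau(k)\leq(1+\frac1{20\beta})m$.

### 3.2 Blockwise rank growth

Theorem 1 allows slightly negative curvature. The next result allows none.

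**Definition 2 (Inexact staircase).** Fix $\rho>0$ and $\tau_{\mathrm{dual}}\geq0$. At each visited rank profile, an *$\eta$-staircase* takes an arbitrary $(\eta,0)$-pair. It then adds one column to each block whose slack has an eigenvalue below $-\tau_{\mathrm{dual}}$, and stops if there is no such block.

For $\eta=\tau_{\mathrm{dual}}=0$, this is the exact product staircase of [8] with unit increments. Let $k^{\mathrm{gen}}:=\min\{k:\tau(k)>r\}$. The exact staircase almost surely never enlarges a block with $r_c=r$ beyond $k^{\mathrm{gen}}$ [8, Corollary 1]. The proof of this assertion uses only (2) and a dimension count, so it requires no constraint qualification.

**Theorem 2 (Rank overshoot).** *Let $r$ be sufficiently large and let $1\leq\Delta:=\tau(k)-r\leq r/200$. There is an instance of (1) with a compact feasible set, with $r_1=r$, with $n_c=2$ for $c>1$, and with all dimensions and data norms at most $r^{\alpha_0}$, such that the following holds.*

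*Let $0<\sigma\leq r^{-\alpha_0}$, $\rho\geq5k^3$, and $0\leq\tau_{\mathrm{dual}}<1/2$, and set*

$$
\eta=\sigma\,r^{-r/(60(\Delta+k))}.
$$

*With probability $1-o(1)$, some $\eta$-staircase starts at $(k^{\mathrm{gen}},1,\ldots,1)$ and enlarges block $1$ to $k+1$ columns, using multipliers of norm at most $r^{\alpha_0}$.*

**Corollary 1 (Stopping rank at a given accuracy).** *Let $r$ be sufficiently large and $4\leq\beta\leq\sqrt r/400$.*

1. *On an instance from Theorem 2, with the parameters allowed there, with probability $1-o(1)$ some $r^{-\beta}$-staircase reaches $\tau(k_1)\geq(1+\frac1{120\beta})r$.*
2. *Assume the polynomial bounds of Proposition 1, $\tau_{\mathrm{dual}}=\nu$, and $\beta\geq2\alpha_1$. With probability $1-o(1)$, every $r^{-\beta}$-staircase that starts with $k_c\leq k^{\mathrm{gen}}$ and uses multipliers bounded by $R_y$ keeps $\tau(k_c)\leq(1+\frac{\alpha_1+1}{\beta})r$.*

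*Proof.* For the first part, take the largest $k$ with $\tau(k)+k-r\leq r/(60\beta)$. Then $k+1\leq\frac32\sqrt r<r/(120\beta)$. Maximality gives $\tau(k)>r$ and $\tau(k+1)>r+r/(120\beta)$. Theorem 2 applies with $\eta\leq r^{-\beta}$.

For the second part, take the first width $k$ with $\Delta\geq\alpha_1r/\beta$. It satisfies $k\leq2\sqrt r$ and $\Delta\leq\alpha_1r/\beta+k\leq(\alpha_1+1)r/\beta\leq r$. By Proposition 1, the block is not enlarged at this width. ∎

**Remark 1 (Scope of the rank-growth bound).** As in [8, Corollary 1], a stage may return any pair that passes the tests. We do not claim that a warm-started descent method follows the run in Theorem 2. The auxiliary blocks start below their own certifying ranks, and the instance is not claimed to satisfy the constant-rank condition [8, Assumption 1]. Proposition 1 requires neither property.

## 4 Construction of the Instances

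### 4.1 Perturbing many stationary faces

Call a factor $F$ of any width *$K$-regular* for $\mathcal A:\mathbb S^n\to\mathbb R^m$ if

$$
\|F\|\leq K,\qquad \|F^\top(\mathcal A^*u)F\|\geq\|u\|/K\quad\text{for all }u\in\mathbb R^m .
$$

The first lemma restores feasibility and all but $\tau(k)-m$ of the stationarity equations after a perturbation. The map $\Psi$ records the remaining slope.

**Lemma 1 (Continuation of a stationary face).** *Let $K\geq2$ and $\|\mathcal A\|\leq K$. Suppose $S_0\in\mathbb S^n$ has a $k$-dimensional kernel with orthonormal basis $V$, its nonzero eigenvalues have modulus at least $1/K$, and it annihilates some $K$-regular factor. Then*

$$
\mathcal N:=\{VMV^\top:M\in\mathbb S^k,\ \mathcal A(VMV^\top)=0\}
$$

*has dimension $\tau(k)-m$. Let $\Pi$ be the orthogonal projector onto $\mathcal N$. For some $L=K^{O(1)}$, there are smooth maps $\Psi(E)\in\mathcal N$ and $u(E)\in\mathbb R^m$, and $k$-dimensional subspaces $\mathcal Y(E)\subset\mathbb R^n$, defined for $\|E\|\leq1/L$, with the following properties. Write $S:=S_0+E-\mathcal A^*u(E)$.*

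*(a) $\Psi(0)=0$, $\|D\Psi(E)-\Pi\|\leq L\|E\|$, and $\|u(E)\|\leq L\|E\|$.*

*(b) For every $K$-regular $F_0$ with $S_0F_0=0$, there is a factor $F$ of the same width, with columns in $\mathcal Y(E)$, such that*

$$
\mathcal A(FF^\top)=\mathcal A(F_0F_0^\top),\qquad
\|F-F_0\|\leq L\|E\|,\qquad
\|SF\|\leq2\|F_0\|\,\|\Psi(E)\| .
$$

*(c) If $S_0\succeq0$, then $x^\top Sx\geq\operatorname{dist}(x,\mathcal Y(E))^2/(2K)-\|\Psi(E)\|\,\|x\|^2$ for all $x$.*

From now on, $d:=k^3$. Faces are indexed by patterns $s\in[d]^T$, and $\operatorname{ag}(s,s')$ is the number of coordinates in which two patterns agree.

**Lemma 2 (One face remains nearly flat).** *Let $n\leq k^6$, $T\leq k^2$, and $1\leq h\leq T/30$. For $s\in[d]^T$, let $V_s\in\mathbb R^{n\times k}$ have orthonormal columns, and suppose*

$$
\|V_s^\top V_{s'}\|_{\mathrm{op}}\leq\frac{3\operatorname{ag}(s,s')}{T}+\frac{20}{k}.
\tag{4}
$$

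*Let $\Pi_s$ project orthogonally onto an $h$-dimensional subspace $\mathcal N_s\subset\{V_sMV_s^\top:M\in\mathbb S^k\}$. Let $\Psi_s$ be a smooth map from the ball $\|E\|\leq\sigma$ in $\mathbb S^n$ to $\mathcal N_s$, with $\Psi_s(0)=0$ and $\|D\Psi_s-\Pi_s\|\leq k^{-13}$. If $E$ is uniform in this ball, then with probability $1-o(1)$,*

$$
\min_s\|\Psi_s(E)\|\leq\sigma k^{-T/(4h)} .
$$

Both instances use the following matrices. For a pair $\pi=\{a,a'\}$ of distinct indices in $[k]$, define $B_\pi\succ0$ by

$$
B_\pi^2=\frac1k\Bigl(I+\tfrac12(e_ae_{a'}^\top+e_{a'}e_a^\top)\Bigr),
\qquad\text{so that}\qquad
\|B_\pi\|=1,\quad \frac{I}{2k}\preceq B_\pi^2\preceq\frac{3I}{2k}.
\tag{5}
$$

We specify costs and constraints as quadratic expressions in the rows of $F$. Each is a linear function of $FF^\top$.

### 4.2 The product-of-spheres instance

Set $T:=m-2k$ and $\theta:=\nu/(8d)$. Divide the rows of $F$ into groups $G$, $G'$, and $H_{i,t}$ for $i\in[T]$ and $t\in[d]$, each with $k$ rows. The $m$ constraints are

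$$
\operatorname{diag}(GG^\top)=\operatorname{diag}(G'G'^\top)=\mathbf 1,
\qquad
\sum_{t=1}^d\|H_{i,t}\|^2=1\quad(i\in[T]).
\tag{6}
$$

There are $\tau(k)-2k\geq T$ pairs of distinct indices that are not adjacent modulo $k$. Choose distinct such pairs $\pi(i)$ and write $B_i:=B_{\pi(i)}$. Let $R\in\mathbb R^{k\times k}$ have rows $\sqrt{1-\theta^2}\,e_a^\top+\theta e_{a+1}^\top$, with indices modulo $k$, and let

$$
W:=(2k-1)I-2\cdot\mathbf 1\mathbf 1^\top .
$$

The nominal cost is

$$
\langle\bar C,FF^\top\rangle
=\bigl\langle W,(G'-RG)(G'-RG)^\top\bigr\rangle
+\theta\sum_{i=1}^T\Bigl(\Bigl\|\sum_tH_{i,t}-B_iG\Bigr\|^2+\sum_tt\,\|H_{i,t}\|^2\Bigr).
\tag{7}
$$

The matrix $W$ is strictly pseudo-positive definite in the sense of [9], and it supplies the hidden negative eigenvalue. The tilt $R$ makes the $2k$ unit-row constraints independent on each face. The second term lets each remaining sphere select any of its $d$ row groups.

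### 4.3 The product-cone instance

Set $T:=\lfloor r/4\rfloor$ and $k_0:=k^{\mathrm{gen}}-1$. Block $1$ has a single row $w$ and groups $G$ and $H_{i,t}$, each with $k$ rows, where $i\in[T]$ and $2\leq t\leq2d+1$.

Choose a set $\Omega$ of $r-k-1-2T$ positions $a\leq a'\leq k_0$ that includes all $k_0$ diagonal positions. Choose $2T$ further positions $\pi(i,\ell)$, $\ell\in\{0,1\}$, in the same corner. This is possible for large $r$ because $r-k-1\leq\tau(k_0)$. Write $B_{i,\ell}:=B_{\pi(i,\ell)}$.

For each $i\in[T]$, add a family $\mathcal C_i$ of $kd$ blocks of order two. Each is constrained to have unit diagonal and has zero nominal cost. Denote its off-diagonal entry by $x_c$. The $r$ constraints involving block $1$ are

$$
\begin{gathered}
(GG^\top)_{aa'}=\delta_{aa'}\quad((a,a')\in\Omega),\qquad
\sum_{a>k_0}(GG^\top)_{aa}+\|w\|^2=k-k_0,\\
\sum_t\|H_{i,t}\|^2=2,\qquad
\sum_tt\,\|H_{i,t}\|^2=5+2\sum_{c\in\mathcal C_i}(1+x_c)\quad(i\in[T]),
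\end{gathered}
\tag{8}
$$

and

$$
Gw^\top=0 .
\tag{9}
$$

The nominal cost of block $1$ is

$$
-\|w\|^2+\sum_{i,\ell}\Bigl\|\sum_{t\equiv\ell\ (\mathrm{mod}\ 2)}H_{i,t}-B_{i,\ell}G\Bigr\|^2+\sum_{i,t}t^2\|H_{i,t}\|^2 .
\tag{10}
$$

At width one, an auxiliary block has $x_c=\pm1$ and cannot move locally. The signs therefore determine which face block $1$ occupies. Constraint (9) hides the negative direction $w$ whenever $G$ has full column rank.

## 5 Conclusion

The dependence on $\tau(k)-m$ in the cost-smoothed guarantees of [5, 8] is optimal up to a constant factor in the exponent, even with perfectly conditioned constraints. For blockwise rank growth, in the range of Corollary 1, a gradient tolerance $r^{-\beta}$ costs $\Theta(\sqrt r/\beta)$ extra columns in the worst case.

**Limitations.** Theorem 1 takes $\sigma$ polynomially smaller than the curvature tolerance, and Theorem 2 uses auxiliary blocks below their certifying ranks. We do not settle the case in which every block is above its threshold and the curvature tolerance is far below $\sigma$. The results do not bound the running time of any algorithm. They also leave intact the a posteriori slack certificate of [8], which correctly rejects every pair constructed here.

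## A Additional Proofs

### A.1 Continuation and the second moment

**Proof of Lemma 1.** Complete $V$ to an orthonormal basis $[V\ V_\perp]$. For $\|Z\|\leq1/(2K)$, define

$$
\Gamma(Z):=V_\perp\bigl(V_\perp^\top(S_0+Z)V_\perp\bigr)^{-1}V_\perp^\top,\qquad
Y(Z):=V-\Gamma ZV,\qquad
Q(Z):=V^\top(Z-Z\Gamma Z)V .
$$

We have $\|\Gamma\|_{\mathrm{op}}\leq2K$ and $D\Gamma[\dot Z]=-\Gamma\dot Z\Gamma$. The first two derivatives of $Y$ and $Q$ are therefore bounded by $K^{O(1)}$. Multiplication on the left by $V^\top$ and $V_\perp^\top$ verifies

$$
(S_0+Z)Y=VQ,\qquad V^\top Y=I .
\tag{11}
$$

Let $\mathcal F(M):=\mathcal A(VMV^\top)$. A $K$-regular factor annihilated by $S_0$ has the form $F_0=VP_0$ with $\|P_0\|\leq K$. Hence $\|\mathcal F^*u\|\geq\|u\|/K^3$. Thus $\mathcal F$ is onto, which gives the dimension of $\mathcal N$.

We solve $\mathcal F(Q(E-\mathcal A^*u))=0$ for $u$. The solutions are the fixed points of

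$$
u\longmapsto u+(\mathcal F\mathcal F^*)^{-1}\mathcal F\bigl(Q(E-\mathcal A^*u)\bigr).
$$

Since $DQ(0)[Z]=V^\top ZV$, this map and its $u$-derivative vanish at $(u,E)=(0,0)$. Its first two derivatives in $(u,E)$ are bounded by $K^{O(1)}$. It is therefore a $\frac12$-contraction of a ball of radius $K^{-O(1)}$, for all $E$ in a smaller ball of radius $K^{-O(1)}$. The fixed point $u(E)$ is smooth and satisfies $u(0)=0$. Implicit differentiation bounds its first two derivatives by $K^{O(1)}$.

Set $Z=E-\mathcal A^*u(E)$, $\Psi(E):=VQ(Z)V^\top\in\mathcal N$, and $\mathcal Y(E):=\operatorname{range}Y(Z)$. Then

$$
D\Psi(0)[E]=V\Bigl[\bigl(I-\mathcal F^*(\mathcal F\mathcal F^*)^{-1}\mathcal F\bigr)(V^\top EV)\Bigr]V^\top=\Pi E .
$$

The derivative bounds now give (a).

For (b), write $F_0=VP_0$ and $F_1:=YP_0$, so that $\|F_1-F_0\|\leq K^{O(1)}\|E\|$. The linear map $M\mapsto\mathcal A(F_0MF_0^\top)$ has a right inverse of norm at most $K$. For $L$ large, the map $M\mapsto\mathcal A(F_1MF_1^\top)$ has one of norm at most $2K$. Hence there is a symmetric $M$ with

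$$
\mathcal A(F_1MF_1^\top)=\mathcal A(F_0F_0^\top),\qquad \|M-I\|\leq K^{O(1)}\|E\|\leq\tfrac12 .
$$

Take $F:=F_1M^{1/2}$. By (11), $SF=VQP_0M^{1/2}$, and (b) follows.

For (c), write $x=Yp+V_\perp p'$ with $p=V^\top x$. By (11),

$$
x^\top Sx=p^\top Qp+p'^\top V_\perp^\top SV_\perp p'\geq-\|Q\|\,\|x\|^2+\frac{\|p'\|^2}{2K}.
$$

Finally, $\|Q\|=\|\Psi(E)\|$ and $\|p'\|\geq\operatorname{dist}(x,\mathcal Y(E))$. ∎

**Proof of Lemma 2.** Rescale so that $\sigma=1$. Let $N:=\tau(n)\leq k^{12}$, let $\mathbb B$ be the unit ball of $\mathbb S^n\cong\mathbb R^N$, and let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. Set

$$
\xi:=k^{-13},\qquad \varepsilon:=k^{-T/(4h)},\qquad p:=\frac{\omega_h\,\omega_{N-h}}{\omega_N}\,\varepsilon^h .
$$

Then $N\xi=o(1)$ and $N\varepsilon^2=o(1)$. A ball is contained in the product of its projections onto complementary subspaces, so $p\geq\varepsilon^h=k^{-T/4}$.

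In orthonormal coordinates on $\mathcal N_s$, write $\Psi_s(E)=J_sE+\varphi_s(E)$. Here $J_s$ has orthonormal rows, $\varphi_s(0)=0$, and $\varphi_s$ is $\xi$-Lipschitz. Let $\mathcal E_s$ be the event $\|\Psi_s(E)\|\leq\varepsilon$.

*One pattern.* The map $\Theta(E):=E+J_s^\top\varphi_s(E)$ is injective, satisfies $\Psi_s=J_s\Theta$, and has Jacobian determinant $1+o(1)$. Moreover,

$$
(1-\xi)\mathbb B\subset\Theta(\mathbb B)\subset(1+\xi)\mathbb B,
$$

where the first inclusion follows from the contraction principle. For $\|z\|\leq\varepsilon$, the sections of both bounding balls by $\{J_sE=z\}$ have volume $(1+o(1))\omega_{N-h}$. Changing variables gives

$$
\mathbb P(\mathcal E_s)=(1+o(1))\,p .
\tag{12}
$$

*Two distant patterns.* Suppose $a:=\operatorname{ag}(s,s')<T/8$. For symmetric $M$ and $M'$,

$$
|\langle V_sMV_s^\top,V_{s'}M'V_{s'}^\top\rangle|\leq\|V_s^\top V_{s'}\|_{\mathrm{op}}^2\,\|M\|\,\|M'\| .
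$$

Thus $\mu:=\|J_sJ_{s'}^\top\|_{\mathrm{op}}\leq(3a/T+20/k)^2\leq1/4$ for large $k$. Since $h\leq T/30$ and $T\leq k^2$,

$$
h\mu^2\leq8h(3a/T)^4+8h(20/k)^4\leq a+o(1).
$$

Stack $J_s,J_{s'}$ into $J$ and $\varphi_s,\varphi_{s'}$ into $\varphi$. Then $JJ^\top\succeq\frac34I$ and $\det(JJ^\top)\geq(1-\mu^2)^h\geq\mathrm e^{-2h\mu^2}$. The map $J^\dagger\varphi$ is $2\xi$-Lipschitz. Hence $\Theta(E):=E+J^\dagger\varphi(E)$ is injective, has Jacobian determinant $1+o(1)$, and maps $\mathbb B$ into $(1+2\xi)\mathbb B$. It also satisfies $J\Theta=(\Psi_s,\Psi_{s'})$. Therefore

$$
\mathbb P(\mathcal E_s\cap\mathcal E_{s'})
\leq(1+o(1))\frac{\omega_{N-2h}(\omega_h\varepsilon^h)^2}{\omega_N\sqrt{\det(JJ^\top)}}
\leq(1+o(1))\,\mathrm e^{a}p^2 .
\tag{13}
$$

The last step uses $\omega_{N-2h}\,\omega_N\leq\omega_{N-h}^2$, which follows from log-convexity of the gamma function.

*Summation.* For independent uniform $s,s'$, the agreement count is binomial with parameters $T$ and $1/d$. Hence the mean of $\mathrm e^a$ is at most $\mathrm e^{2T/d}=1+o(1)$, and the fraction of pairs with $a\geq T/8$ is at most $2^Tk^{-3T/8}$. For those pairs, bound the joint probability by (12). If $\mathcal Z$ counts the events $\mathcal E_s$ that occur, then

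$$
\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}
\leq(1+o(1))\Bigl(1+\frac{2^Tk^{-3T/8}}{p}\Bigr)
\leq(1+o(1))\bigl(1+(2k^{-1/8})^T\bigr)=1+o(1).
$$

Cauchy–Schwarz gives $\mathbb P(\mathcal Z>0)=1-o(1)$. ∎

### A.2 The single-cone lower bound

**Proof of Theorem 1.** Use (6)–(7). For large $m$, we have $k^2/3\leq T\leq k^2/2$, $T\geq4m/5$, $\Delta\leq T/30$, and $n=(2+Td)k\leq k^6$.

The eigenvalues of $W$ are $2k-1$ and $-1$, with $W\mathbf 1=-\mathbf 1$. Also $\|R-I\|_{\mathrm{op}}\leq2\theta$ and $\sum_iB_i^2\preceq kI$. The second term of (7) has operator norm at most $3d\theta$, and this remains true when the coefficients $t$ are replaced by $t-s_i$ for any $s\in[d]^T$. In particular, $\|\bar C\|_{\mathrm{op}}\leq5k$.

*Nominal faces.* For $s\in[d]^T$, define the feasible factor $F_s$ by

$$
G=I,\qquad G'=R,\qquad H_{i,s_i}=B_i,\qquad H_{i,t}=0\quad(t\neq s_i).
$$

Let $y_s$ equal $\theta s_i$ on the constraint indexed by $i$ and zero on the unit-row constraints. Put $S_s:=\bar C-\mathcal A^*y_s$. For a vector with components $(g,g',h_{i,t})$, set $v:=g'-Rg$ and $z_i:=\sum_th_{i,t}-B_ig$. The quadratic form of $S_s$ is

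$$
v^\top Wv+\theta\sum_i\Bigl(\|z_i\|^2+\sum_{t\neq s_i}(t-s_i)\|h_{i,t}\|^2\Bigr).
\tag{14}
$$

The change of coordinates to $(g,v,(z_i)_i,(h_{i,t})_{t\neq s_i})$ and its inverse have norms $k^{O(1)}$. In these coordinates, (14) is block diagonal and nonsingular except on $g$. Hence $\ker S_s=\operatorname{range}F_s$. By the min–max principle, the nonzero eigenvalues of $S_s$ have modulus at least $\theta k^{-O(1)}$.

Next, split a multiplier $u$ into parts $u^G,u^{G'},u^H$. Then

$$
F_s^\top(\mathcal A^*u)F_s=\operatorname{Diag}(u^G)+R^\top\operatorname{Diag}(u^{G'})R+\sum_iu_i^HB_i^2 .
$$

Its entry at $\pi(i)$ is $u_i^H/(2k)$, and its entry at $(a,a+1)$ is $\theta\sqrt{1-\theta^2}\,u_a^{G'}$. The diagonal then determines $u^G$. This recovers $u$ by a linear map of norm $k^{O(1)}/\theta$. Lemma 1 therefore applies to every $S_s$, with a common $K=(m/\nu)^{O(1)}$ and with $\dim\mathcal N_s=\Delta$.

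Set $V_s:=F_s(F_s^\top F_s)^{-1/2}$. We have

$$
F_s^\top F_{s'}=I+R^\top R+\sum_{i:\,s_i=s_i'}B_i^2 .
$$

By (5), this matrix has operator norm at most $3+3\operatorname{ag}(s,s')/(2k)$, while $F_s^\top F_s\succeq\frac{T}{2k}I$. Since $6k/T\leq18/k$, condition (4) follows.

*Gradient.* For $\alpha_0$ large, $L\sigma\leq k^{-13}$. With probability $1-o(1)$, Lemma 2 supplies a pattern $s$ with $\|\Psi_s(E)\|\leq\sigma k^{-T/(4\Delta)}$. Let $F$ be the feasible factor obtained from $F_s$ by Lemma 1(b). Set $y:=y_s+u(E)$ and $S:=S(y)$. Increasing $\alpha_0$ if necessary, we have

$$
\|F-F_s\|\leq\theta,\qquad\|S-S_s\|\leq\theta,\qquad\|y\|\leq\theta d\sqrt T+\theta\leq k .
$$

Using $\|F_s\|=\sqrt m$, $m\leq k^2$, $T\geq4m/5$, and $\Delta\leq m/40$, we obtain

$$
2\|SF\|\leq4\sqrt m\,\sigma k^{-T/(4\Delta)}\leq\sigma m^{1-m/(10\Delta)}\leq\sigma m^{-m/(20\Delta)} .
$$

*Curvature.* For $x\in\mathbb R^k$ and $a\in[k]$, Cauchy–Schwarz with weight two on coordinate $a$ gives $(\mathbf 1^\top x)^2\leq(k-\frac12)(\|x\|^2+x_a^2)$. Consequently,

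$$
x^\top Wx\geq-(2k-1)x_a^2 .
\tag{15}
$$

Let $\|U\|=1$ and $P:=U_{G'}-RU_G$. Let $\dot c_G$ and $\dot c_{G'}$ be the components of $Dc(F)[U]$ for the two families of unit-row constraints. Row $a$ of $G$ is within $\theta$ of $e_a^\top$, and row $a$ of $G'$ is within $3\theta$ of it. Together with $\|R-I\|_{\mathrm{op}}\leq2\theta$, this gives

$$
\bigl\|\operatorname{diag}P-\tfrac12(\dot c_{G'}-\dot c_G)\bigr\|\leq6\theta,
\qquad\text{so}\qquad
\|\operatorname{diag}P\|^2\leq\|Dc(F)[U]\|^2+72\theta^2 .
$$

Apply (15) to column $a$ of $P$ and sum over $a$. We find

$$
\langle U,SU\rangle\geq-2k\|Dc(F)[U]\|^2-(144k\theta^2+3d\theta+\theta)
\geq-2k\|Dc(F)[U]\|^2-4d\theta .
$$

Since $8d\theta=\nu$, equation (2) yields $\nabla^2\Phi_{\rho,y}(F)\succeq-\nu I$ for every $\rho\geq4k$.

*Suboptimality.* The vector $R\mathbf 1$ is a multiple of $\mathbf 1$ with coefficient at least one. Testing (14) on the unit vector $(g,g',h)=(-\mathbf 1,\mathbf 1,0)/\sqrt{2k}$ gives

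$$
\lambda_{\min}(S)\leq-2+3d\theta+\theta\leq-1 .
$$

Let $F^\circ$ be obtained from $F_s$ by setting $G'=\mathbf 1e_1^\top$ and $G=-\mathbf 1e_1^\top$. It is feasible, and

$$
\langle S,F^\circ F^{\circ\top}\rangle
\leq-4k+\theta\sum_i\|B_i(I+\mathbf 1e_1^\top)\|^2+\theta m
\leq-4k+4\theta k^2+\theta m\leq-4k+1 .
$$

On the other hand, $\langle S,FF^\top\rangle\geq-\sqrt m\,\|SF\|\geq-1$. On feasible matrices, the objectives defined by $C$ and $S$ differ by a constant. The objective gap of $F$ is therefore at least $4k-2\geq3k$. ∎

### A.3 The rank-growth lower bound

**Proof of Theorem 2.** Use (8)–(10), and set $h:=\Delta+k$. For large $r$, we have $k^2/10\leq T\leq k^2$, $T\geq r/5$, $h\leq r/125\leq T/30$, and $n_1\leq k^6$. All dimensions and data norms are $k^{O(1)}$.

Call the following constraints of (8) the *trace constraints*: those at diagonal positions of $\Omega$, the one containing $\|w\|^2$, and those of the form $\sum_t\|H_{i,t}\|^2=2$. Their matrices sum to the identity on block $1$ and vanish on all other blocks. In particular, the feasible set is compact.

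*Nominal faces.* Delete the coordinate $w$ from block $1$. Let $\mathcal A'$ be the resulting compression of the left-hand sides of the $r-k$ constraints (8). For $s\in[d]^T$, define $F_s$ by

$$
G=I,\qquad H_{i,2s_i+\ell}=B_{i,\ell}\quad(\ell=0,1),\qquad H_{i,t}=0\ \text{otherwise}.
$$

Give the two constraints indexed by $i$ the multipliers $-2s_i(2s_i+1)$ and $4s_i+1$, respectively, and give the others multiplier zero. Set $z_{i,\ell}:=\sum_{t\equiv\ell}h_{i,t}-B_{i,\ell}\,g$. The compressed nominal slack $S_s$ has quadratic form

$$
\sum_{i,\ell}\|z_{i,\ell}\|^2+\sum_{i,t}(t-2s_i)(t-2s_i-1)\|h_{i,t}\|^2 .
$$

The coefficient of $\|h_{i,t}\|^2$ vanishes at the two selected positions and is at least two elsewhere. Replace the selected coordinates by the $z_{i,\ell}$, as in (14). This shows that $S_s\succeq0$, that $\ker S_s=\operatorname{range}F_s$, and that the nonzero eigenvalues are at least $k^{-O(1)}$.

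For $k_0<j\leq k$, define $\Lambda_j\in\mathbb R^{k\times j}$ and $F_{s,j}$ by

$$
\Lambda_j:=\begin{pmatrix}I_{k_0}&0\\0&\sqrt{\frac{k-k_0}{j-k_0}}\,I_{j-k_0}\\0&0\end{pmatrix},
\qquad F_{s,j}:=F_s\Lambda_j .
$$

The matrix $\Lambda_j\Lambda_j^\top$ is diagonal with trace $k$, so $\|B_{i,\ell}\Lambda_j\|=1$. Thus $F_{s,j}$, extended by $w=0$, satisfies (8)–(9) when exactly $s_i-1$ blocks of $\mathcal C_i$ have $x_c=1$ and the rest have $x_c=-1$. Also $\|F_{s,j}\|^2=k+2T\leq k^2$.

Let $u$ be a multiplier for $\mathcal A'$, with entries $u_i,u_i'$ on the two constraints indexed by $i$. The entry of $F_{s,j}^\top(\mathcal A'^*u)F_{s,j}$ at $\pi(i,\ell)$ is

$$
\frac{u_i+(2s_i+\ell)u_i'}{2k}.
$$

These entries determine all $u_i$ and $u_i'$. The entries in $\Omega$ and at $(k_0+1,k_0+1)$ then determine the rest of $u$. The recovery map has norm $k^{O(1)}$, so every $F_{s,j}$ is $K$-regular for a common $K=k^{O(1)}$. In particular, $\mathcal A'$ is onto. The $k$ constraints (9) occupy separate matrix entries, and hence $r_1=r$.

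Lemma 1 applies with $\dim\mathcal N_s=\tau(k)-(r-k)=h$. By (5),

$$
F_s^\top F_s\succeq\frac TkI,\qquad\|F_s^\top F_{s'}\|_{\mathrm{op}}\leq1+\frac{3\operatorname{ag}(s,s')}{k},
$$

which gives (4). Embed $\mathcal N_s$ in $\mathbb S^{n_1}$ by zero padding, and compose $\Psi_s$ with deletion of the coordinate $w$. For $\alpha_0$ large, Lemma 2 gives, with probability $1-o(1)$, a pattern $s$ with

$$
\psi:=\|\Psi_s(E_1)\|\leq\sigma k^{-T/(4h)} .
$$

Fix this pattern. Lemma 1 provides a compressed slack $S'$, a subspace $\mathcal Y$, and factors $F^{(j)}$ near $F_{s,j}$ for all $k_0<j\leq k$. They have the same constraint values as $F_{s,j}$, and $\|S'F^{(j)}\|\leq2k\psi$. For $\alpha_0$ large, $\|F^{(j)}\|\leq2k$ and the $G$-part $G^{(j)}\in\mathbb R^{k\times j}$ has smallest singular value at least $1/2$. In particular, $\operatorname{range}F^{(k)}=\mathcal Y$.

*Restoring the row $w$.* Extend each $F^{(j)}$ by $w=0$. The slack of block $1$ has the form

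$$
\begin{pmatrix}S'&v\\v^\top&\lambda\end{pmatrix},\qquad|\lambda+1|\leq k^{O(1)}\sigma .
$$

If the multipliers of (9) are zero, then $\|v\|\leq\sigma$. These multipliers change the $G$-coordinates of $v$ freely and change nothing else. Since $G^{(k)}$ is invertible, we can choose them, with norm $k^{O(1)}\sigma$, so that $v\perp\mathcal Y$. Then $\|v\|\leq k^{O(1)}\sigma$ and $|v^\top x|\leq\|v\|\operatorname{dist}(x,\mathcal Y)$. Lemma 1(c) and completion of the square give, for $\alpha_0$ large,

$$
x^\top S'x+2z\,v^\top x+\lambda z^2\geq-\psi\|x\|^2+(\lambda-2K\|v\|^2)z^2\geq-\psi\|x\|^2-2z^2 .
$$

Now subtract $\psi$ from the multiplier of each trace constraint, which adds $\psi I$ to the slack. The resulting slack $S_1$ satisfies, for all $k_0<j\leq k$,

$$
S_1\succeq-2e_we_w^\top,\qquad e_w^\top S_1e_w\leq-\tfrac12,\qquad\|S_1F^{(j)}\|\leq4k\psi .
\tag{16}
$$

At $F^{(j)}$, the derivative of (9) in a direction $U$ is $G^{(j)}U_w^\top$. Hence

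$$
2\langle U_1,S_1U_1\rangle\geq-4\|U_w\|^2\geq-16\|G^{(j)}U_w^\top\|^2 .
\tag{17}
$$

*Auxiliary blocks.* For $c\in\mathcal C_i$, the off-diagonal slack entry $\kappa_c$ is within $k^{O(1)}\sigma$ of $4s_i+1$. Thus $4\leq\kappa_c\leq5d$. Given $x_c=\pm1$, take $F_c=(1,x_c)^\top$, padded with a zero column if its width is two. Choose its two diagonal multipliers so that

$$
S_c=\kappa_c\begin{pmatrix}-x_c&1\\1&-x_c\end{pmatrix}.
$$

Then $S_cF_c=0$. If $x_c=-1$, the slack is positive semidefinite. If $x_c=1$, its smallest eigenvalue is $-2\kappa_c$. In the latter case, at width one, the derivative of the two diagonal constraints is $2U_c$, and

$$
2\langle U_c,S_cU_c\rangle\geq-5d\,\|2U_c\|^2 .
\tag{18}
$$

*The run.* When block $1$ has width $j\in\{k^{\mathrm{gen}},\ldots,k\}$, use $F^{(j)}$. In each family $\mathcal C_i$, choose $s_i-1$ blocks that still have width one and set $x_c=1$ on them. Set $x_c=-1$ on all other blocks.

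This factor is feasible, and the multiplier has norm $k^{O(1)}$. The bounds (17) and (18) involve disjoint components of $Dc(F)[U]$. By (2), the augmented Hessian is positive semidefinite for $\rho\geq5d=5k^3$. By (16), together with $r\leq k^2$, $T\geq r/5$, and $h\leq r/125$, the gradient norm is at most

$$
8k\psi\leq\sigma r^{1-r/(40h)}\leq\sigma r^{-r/(60h)}=\eta .
$$

Each stage is therefore an $(\eta,0)$-pair. Its slack test enlarges exactly block $1$ and the blocks with $x_c=1$. There are at most $k$ stages, and each enlarges fewer than $d$ of the $kd$ blocks in any family, so enough blocks of width one always remain. After the stage $j=k$, block $1$ has $k+1$ columns. ∎
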